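\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Gauss}{\mathcal{G}}
\newcommand{\SetPair}{\mathbb{S}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Minimum Laplace Noise for Pure and Approximate\\ Pufferfish Privacy under Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much Laplace noise pufferfish privacy requires when the secret changes both the mean and the variance of Gaussian data. Ding's sufficient condition for $(\epsilon,\delta)$-pufferfish privacy diverges as $\delta\to0$. We give a closed-form scale that attains $\delta=0$. It is exactly minimal when the prior standard deviations exceed an explicit threshold, and is always within a factor $1.304$ of minimal. For $\delta>0$ we give a necessary and sufficient condition, and a formula for the minimum scale whose relative error vanishes as $\delta\to0$, uniformly over all Gaussian priors. Adding a small Gaussian component reduces the cost of hiding a change in variance from order $1/\epsilon$ to order $1/\sqrt\epsilon$. The resulting noise variance is within a factor $1.19$ of the best among symmetric log-concave noises attaining $\delta=0$. Finally, we show that Ding's condition for Gaussian mixture models (GMMs) is not sufficient, and give one that is.
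\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{published} number can disclose an attribute that is never published. Differential privacy (DP) limits such disclosure for a deterministic query by adding Laplace noise in proportion to the sensitivity of the query~\cite{DMNS}. Pufferfish privacy~\cite{KM} treats data $X$ that remains random once the secret is fixed. It asks that the released data have similar distributions under two competing secrets $s_i$ and $s_j$, for each prior belief $\rho$ that an adversary may hold.

The standard calibration scales the noise to the $\infty$-Wasserstein distance between the two conditional distributions~\cite{SWC,Ding22}. For Gaussians $\Gauss(\mu_i,\sigma_i^2)$ and $\Gauss(\mu_j,\sigma_j^2)$ with $\sigma_i\ne\sigma_j$, this distance is infinite. Ding~\cite[Theorem~1]{Ding24} discarded a part of the Monge transport plan of mass $\delta$, and proved that Laplace noise of scale
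\begin{equation}\label{eq:ding}
b\ge\frac1\epsilon\max_{\rho,(s_i,s_j)}\big\{|\mu_i-\mu_j|+\tau^*(\delta)|\sigma_i-\sigma_j|\big\}
\end{equation}
attains $(\epsilon,\delta)$-pufferfish privacy. Here $\tau^*(\delta)$ is the upper $\delta/2$ quantile of $\Gauss(0,1)$, which grows like $\sqrt{2\ln(1/\delta)}$. The same paper poses the problem of minimizing the noise.

We solve this problem for Laplace noise by comparing the noised densities directly. Their tails are set by the noise, which is much heavier-tailed than the data. The unbounded displacements of the transport plan therefore cause only a bounded privacy loss.

\subsection{Our Contributions}
\begin{enumerate}
\item We remove $\delta$ from \eqref{eq:ding}. Theorem~\ref{th:pure} gives a closed-form scale for pure privacy, conditions under which it is exactly minimal, and its exact worst-case ratio to the minimum, $1.3037\ldots$.
\item Theorem~\ref{th:approx} characterizes the minimum scale for every $\delta$. As $\delta\to0$, it is asymptotic to the minimum pure scale times a universal function of $\delta/\delta_0$, where $\delta_0$ is the value of $\delta$ attained without noise. Corollary~\ref{co:compare} shows, for $\epsilon\le1$ and $\delta\le0.03$, that each pair of priors either needs no noise or is purely private at a scale no larger than \eqref{eq:ding}.
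\item Theorem~\ref{th:NL} gives a purely private noise with standard deviation of order $|\mu_i-\mu_j|/\epsilon+\sqrt{|\sigma_i^2-\sigma_j^2|/\epsilon}$, together with lower bounds for other noise distributions.
\item We give a counterexample to the GMM extension of \eqref{eq:ding} in~\cite[Theorem~2]{Ding24}. Theorem~\ref{th:GMM} replaces it and has $\delta=0$.
\end{enumerate}

\subsection{Related Works}
Two earlier results already imply that some finite Laplace scale gives $\delta=0$. T\v{e}tek~\cite{Tetek} showed that Laplace noise hides any subexponential error in a query, at a scale that depends on the size of the whole error. Ding, Lu, Yang and Zhang~\cite[Theorem~3]{Multi} showed that the presence of an independent summand $\Delta$ is hidden if $\E e^{|\Delta|/b}\le e^\epsilon$. Any two Gaussians differ by an independent summand, so this is the closest earlier bound for pure privacy. Our scale is never larger, and can be smaller by an unbounded factor; see Section~\ref{sec:compare}. Relaxed Kantorovich conditions for discrete priors appear in~\cite{Ding22,Yang26a}.

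R\'enyi pufferfish privacy is treated by transport bounds in~\cite{Pierquin,Alpha}, and for Gaussian and GMM priors with Gaussian noise in~\cite{Yang26b}. Exact $(\epsilon,\delta)$ analyses of Gaussian distributions are given in~\cite{BW} for equal variances and in~\cite{NDIS} for unequal ones. Theorem~\ref{th:approx}(a) follows their method of evaluating the worst event. Gaussian noise alone cannot attain $\delta=0$ for distinct Gaussian priors. Combining added noise with the randomness of the data is also studied in~\cite{GK}.

\subsection{Notation}
We write $\Gauss(\mu,\sigma^2)$ for a Gaussian distribution, allowing $\sigma=0$. The distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$, and $\Lap(0)$ means no noise. The variable $Z\sim\Gauss(0,1)$ has density $\phi$ and upper tail $Q$. Mills' ratio is $R=Q/\phi$, and $[x]_+=\max\{x,0\}$.

\subsection{Organization}
Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:gauss} and~\ref{sec:gmm} state the results for Gaussian and GMM priors. Section~\ref{sec:num} evaluates examples, and Section~\ref{sec:disc} discusses limitations. The longer proofs are in the appendices.

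\section{Preliminaries}\label{sec:prelim}
Let $S$ be the secret and $\SetPair$ the set of secret pairs to be protected. As in~\cite{KM}, protection is two-sided: $(s_i,s_j)\in\SetPair$ implies $(s_j,s_i)\in\SetPair$. Each prior belief $\rho$ specifies the distribution of $X$ given each secret.

\begin{definition}
Let $\epsilon>0$ and $\delta\in[0,1)$. The release $Y$ is $(\epsilon,\delta)$-pufferfish private on $\SetPair$ if
\begin{equation}\label{eq:def}
P_{Y|S}(B|s_i,\rho)\le e^\epsilon P_{Y|S}(B|s_j,\rho)+\delta
\end{equation}
for all $\rho$, all $(s_i,s_j)\in\SetPair$ and all Borel sets $B$. The case $\delta=0$ is called pure, or $\epsilon$-pufferfish, privacy.
\end{definition}

\subsection{Privatization Mechanism}
We release $Y=X+N$, with $N$ independent of $(X,S)$. Fix $\epsilon$, a belief $\rho$ and a secret pair, and call the two conditional distributions of $X$ a \emph{pair of priors}. Identical priors impose no constraint and are ignored. For $N\sim\Lap(b)$, let $D(b)$ be the least $\delta$ for which \eqref{eq:def} holds for this pair in both orders. Put
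\[
\delta_0=D(0),\qquad b^*(\delta)=\inf\{b\ge0: D(b)\le\delta\}.
\]
For $b'>b$, a comparison of characteristic functions gives the standard decomposition
\begin{equation}\label{eq:decomp}
\Lap(b')=\Lap(b)*\big[(b/b')^2\Lap(0)+(1-(b/b')^2)\Lap(b')\big].
\end{equation}
Hence $D$ is nonincreasing. It is also lower semicontinuous, since the indicator of $B$ in \eqref{eq:def} may be replaced by continuous functions with values in $[0,1]$. So $Y$ is $(\epsilon,\delta)$-pufferfish private if and only if $b\ge\sup_{\rho,\SetPair}b^*(\delta)$.

\subsection{Parameters of a Gaussian Pair}
Label the priors so that $\sigma_1\le\sigma_2$, and define
\[
m=|\mu_1-\mu_2|,\qquad d=\sigma_2-\sigma_1,\qquad \bar\sigma=\frac{\sigma_1+\sigma_2}2,\qquad a=\frac{\sigma_2^2-\sigma_1^2}2=d\bar\sigma .
\]
Our calibration uses two quantities:
\begin{equation}\label{eq:Wt}
W=\E|m+dZ|,\qquad t=\frac{m+\sqrt{m^2+4\epsilon a}}{2\epsilon}.
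\end{equation}
The first is the mean displacement of the Monge plan. It equals $m(1-2Q(m/d))+2d\phi(m/d)$ for $d>0$, and is at most $m+\sqrt{2/\pi}\,d$. The second is the positive solution of $m/t+a/t^2=\epsilon$.

Let $f_1,f_2$ be the densities of the noised priors. They are normal-Laplace densities~\cite{RJ}. For $b,\sigma>0$ and $w=(y-\mu)/\sigma$, the density and distribution function are
\begin{align}
f(y)&=\frac{\phi(w)}{2b}\big[R(\sigma/b+w)+R(\sigma/b-w)\big],\label{eq:pdf}\\
\Pr(Y\le y)&=1-Q(w)+\frac{\phi(w)}2\big[R(\sigma/b+w)-R(\sigma/b-w)\big].\label{eq:cdf}
\end{align}
Throughout, $\kappa=0.6120\ldots$ is the unique solution of $\phi(\kappa)=2\kappa Q(\kappa)$.

\section{Gaussian Priors}\label{sec:gauss}
\begin{theorem}\label{th:pure}
Suppose all priors are Gaussian, and put $\bar b=\max\{W/\epsilon,\,t\}$ for each pair. Adding $N\sim\Lap(b)$ with
\[
b\ge\sup_{\rho,\SetPair}\bar b
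\]
attains $\epsilon$-pufferfish privacy. Moreover, for each pair:
\begin{enumerate}[(a)]
\item $b^*(0)\ge t$, with equality if $W\le\epsilon t$ or if $\sigma_1\ge\kappa t$.
\item $b^*(0)\le\bar b\le Cb^*(0)$, where $C=\sqrt{2/\pi}/\kappa=1.3037\ldots$. No smaller constant works for all pairs and all $\epsilon$.
\item As $\epsilon\to0$ with the priors fixed, $\epsilon\bar b$ and $\epsilon b^*(0)$ both tend to $W$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:pure} contains the proof. The term $t$ controls the tails, where the wider prior is more likely. The term $W/\epsilon$ controls the region where the narrower prior is more likely. Since
\begin{equation}\label{eq:et}
\epsilon t=m+(\bar\sigma/t)\,d,
\end{equation}
the theorem replaces $\tau^*(\delta)$ in \eqref{eq:ding} by at most $\max\{\sqrt{2/\pi},\bar\sigma/t\}$. Also, $\bar b$ is exactly minimal whenever $\bar\sigma\ge\sqrt{2/\pi}\,t$. For equal variances, including the point masses of DP, it is the classical scale $m/\epsilon$.

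We next determine how much noise a positive $\delta$ saves. Let $\mathcal W_{-1}$ be the lower real branch of the Lambert function, and set
\[
\Psi(x)=\sqrt{1+\frac{2}{\mathcal W_{-1}(-2x/e^2)}}\quad(0<x<1),\qquad \Psi(x)=0\quad(x\ge1).
\]

\begin{theorem}\label{th:approx}
Suppose all priors are Gaussian, and fix $\epsilon>0$.
\begin{enumerate}[(a)]
\item For $b>0$, the sets $I_\pm=\{f_1>e^{\pm\epsilon}f_2\}$ are intervals, possibly empty or unbounded. Adding $N\sim\Lap(b)$ attains $(\epsilon,\delta)$-pufferfish privacy if and only if, for every pair,
\begin{equation}\label{eq:exact}
D(b)=\max\Big\{\int_{I_+}(f_1-e^\epsilon f_2),\ \int_{\Real\setminus I_-}(f_2-e^\epsilon f_1)\Big\}\le\delta .
\end{equation}
\item As $\delta\to0$,
\begin{equation}\label{eq:asym}
b^*(\delta)=(1+o(1))\,b^*(0)\,\Psi(\delta/\delta_0).
\end{equation}
The $o(1)$ is uniform over all pairs of Gaussian priors, including pairs that vary with $\delta$.
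\end{enumerate}
\end{theorem}

See Appendix~\ref{app:approx} for the proof. Condition \eqref{eq:exact} requires \eqref{eq:cdf} at no more than four endpoints, and $b^*(\delta)$ is then found by bisection on $[0,\bar b]$. By uniformity, \eqref{eq:asym} remains valid after taking the supremum over $\rho$ and $\SetPair$. The values $\Psi(1/2)\approx0.60$, $\Psi(10^{-1})\approx0.79$ and $\Psi(10^{-3})\approx0.90$ show that, in this limit, $\delta$ saves much noise only if the data is nearly private without noise.

\subsection{Comparison with Existing Calibrations}\label{sec:compare}
For fixed priors with $d>0$, the ratio of \eqref{eq:ding} to $\bar b$ diverges as $\delta\to0$. The following comparison, proved in Appendix~\ref{app:compare}, is not asymptotic.

\begin{corollary}\label{co:compare}
Let $\epsilon\le1$, $0<\delta\le0.03$ and $\tau=\tau^*(\delta)$. If $\bar\sigma\le\tau t$, then $\bar b\le(m+\tau d)/\epsilon$. If $\bar\sigma>\tau t$, then $b^*(\delta)=0$.
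\end{corollary}

The condition of~\cite{Multi} applies with $\Delta\sim\Gauss(m,2a)$. We have $\E e^{|\Delta|/b}\ge\E e^{\Delta/b}=e^{m/b+a/b^2}$. Since $2a\ge d^2$, we also have $\E e^{|\Delta|/b}\ge e^{\E|\Delta|/b}\ge e^{W/b}$. That condition therefore implies $b\ge\bar b$. For $m=0$ it requires $b\ge2\sqrt{a/\pi}/\epsilon$, whereas $\bar b=\sqrt{a/\epsilon}$ once $\bar\sigma$ is large enough.

\subsection{Normal-Laplace Noise}
By Theorem~\ref{th:pure}(c), Laplace noise needs a scale of order $1/\epsilon$ for fixed priors, even when their means agree. A small Gaussian component removes the term $W/\epsilon$.

\begin{theorem}\label{th:NL}
Suppose all priors are Gaussian. Let $T=\sup_{\rho,\SetPair}t\in(0,\infty)$, and let $\sigma_{\min}$ be the infimum of their standard deviations.
\begin{enumerate}[(a)]
\item The noise $N\sim\Lap(T)*\Gauss(0,[\kappa^2T^2-\sigma_{\min}^2]_+)$ attains $\epsilon$-pufferfish privacy. Its variance is at most $(2+\kappa^2)T^2$.
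\item Every additive noise attaining $\epsilon$-pufferfish privacy has $\E e^{\lambda|N|}=\infty$ for all $\lambda>1/T$.
\item If such a noise has a symmetric log-concave density, then $\Pr(|N|>x)\ge e^{-x/T}$ for all $x\ge0$. In particular, its variance is at least $2T^2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:NL}. Note that $t\le m/\epsilon+\sqrt{a/\epsilon}$. The noise in (a) has the best tail exponent of any purely private additive noise. It is symmetric and log-concave, and its variance is within a factor $1+\kappa^2/2<1.19$ of the best in that class. If $\sigma_{\min}\ge\kappa T$, then $\Lap(T)$ is exactly optimal in the class, for every loss that increases with $|N|$.

\subsection{Summation Query in a $K$-User System}
Let $X$ be the sum of $K$ independent values with means $\mu_k$ and variances $\sigma_k^2$. As in~\cite{Ding24}, the adversary models the sum as Gaussian, and $\SetPair_\perp$ pairs the presence of each user with that user's absence. Put
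\[
V_k=\sum_{k'\ne k}\sigma_{k'}^2,\qquad t_k=\frac{|\mu_k|+\sqrt{\mu_k^2+2\epsilon\sigma_k^2}}{2\epsilon}.
\]

\begin{corollary}
If $V_k\ge\kappa^2t_k^2$ for all $k$, then $\Lap(b)$ attains $\epsilon$-pufferfish privacy on $\SetPair_\perp$ if and only if $b\ge\max_kt_k$. If $\epsilon\le1$, $0<\delta\le0.03$ and $V_k>\tau^*(\delta)^2t_k^2$ for all $k$, then $X$ itself is $(\epsilon,\delta)$-pufferfish private on $\SetPair_\perp$.
\end{corollary}
\begin{IEEEproof}
The pair for user $k$ has $m=|\mu_k|$, $a=\sigma_k^2/2$ and $\sigma_1^2=V_k$. Apply Theorem~\ref{th:pure}(a) and Corollary~\ref{co:compare}.
\end{IEEEproof}

The variance of a user thus keeps contributing to the pure scale, however large $K$ becomes.

\section{GMM Priors}\label{sec:gmm}
Now let $X|s_i\sim\sum_n\alpha_{in}\Gauss(\mu_{in},\sigma_{in}^2)$ be a finite mixture with positive weights. Theorem~2 of~\cite{Ding24} averages the expression in \eqref{eq:ding} over an optimal coupling of the component weights. This average is not sufficient. Take $\epsilon=1$ and
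\[
X|s_i\sim\tfrac12\Gauss(0,\sigma^2)+\tfrac12\Gauss(2,\sigma^2),\qquad X|s_j\sim\Gauss(0,\sigma^2).
\]
The coupling is unique, and the average permits $b=1$ for every $\delta$. For $B=(2,\infty)$ and $\sigma\to0$, however,
\[
P_{Y|S}(B|s_i)-eP_{Y|S}(B|s_j)\to\frac{1+e^{-2}}4-\frac{e^{-1}}2>0.099 .
\]
So \eqref{eq:def} fails for all $\delta\le0.09$ when $\sigma$ is small. The average has to be controlled separately for each component, as it is for each support point in the relaxed conditions of~\cite{Ding22,Yang26a}.

For component $n$ of $X|s_i$ and component $l$ of $X|s_j$, define $m_{nl},a_{nl},W_{nl}$ as in Section~\ref{sec:prelim}, and let $\epsilon_{nl}=\max\{W_{nl}/b,\ m_{nl}/b+a_{nl}/b^2\}$.

\begin{theorem}\label{th:GMM}
Suppose that, for every $\rho$ and every ordered pair $(s_i,s_j)\in\SetPair$, some coupling $(w_{nl})$ of $(\alpha_{in})$ and $(\alpha_{jl})$ satisfies
\[
\sum_l\frac{w_{nl}}{\alpha_{in}}e^{-\epsilon_{nl}}\ge e^{-\epsilon}\quad\text{for all }n.
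\]
Then adding $N\sim\Lap(b)$ attains $\epsilon$-pufferfish privacy. In particular, $\max_n\sum_l(w_{nl}/\alpha_{in})\epsilon_{nl}\le\epsilon$ suffices.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:loss}(i) and (ii) in Appendix~\ref{app:loss}, the noised components satisfy $f_{jl}\ge e^{-\epsilon_{nl}}f_{in}$. Hence
$\sum_l\alpha_{jl}f_{jl}=\sum_{n,l}w_{nl}f_{jl}\ge e^{-\epsilon}\sum_n\alpha_{in}f_{in}$.
The last assertion follows from Jensen's inequality.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
The table lists noise variances obtained from the closed forms, with $\tau^*(10^{-5})\approx4.417$. In the first two rows $W\le\epsilon t$, so Theorem~\ref{th:pure} gives the least purely private Laplace noise.
\begin{center}
\begin{tabular}{lcccc}
\hline
Priors & $\epsilon$ & \eqref{eq:ding}, $\delta=10^{-5}$ & Theorem~\ref{th:pure}, $\delta=0$ & Theorem~\ref{th:NL}, $\delta=0$\\
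\hline
$\Gauss(0,1),\ \Gauss(1,4)$ & $1$ & $58.7$ & $6.65$ & $6.89$\\
$\Gauss(0,1),\ \Gauss(0,4)$ & $1$ & $39.0$ & $3.00$ & $3.00$\\
$\Gauss(0,1),\ \Gauss(0,4)$ & $0.1$ & $3902$ & $127.3$ & $34.6$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}
Formula \eqref{eq:asym} is asymptotic and comes without a rate. A scale used in practice should be certified by Theorem~\ref{th:pure} or by \eqref{eq:exact}. All guarantees are relative to the stated priors. Pure privacy depends on their tails, so a central limit approximation alone does not transfer it to non-Gaussian data. Finally, Theorem~\ref{th:NL}(c) concerns symmetric log-concave noise, and we make no claim about the least variance of other mechanisms.

\section{Conclusion}
For Gaussian priors, the Laplace scale needed for pure pufferfish privacy is determined by two explicit quantities, $t$ and $W/\epsilon$, up to the sharp factor $1.3037\ldots$. For sufficiently wide priors it is exactly $t$. Allowing a small $\delta$ multiplies this scale asymptotically by $\Psi(\delta/\delta_0)$. The same estimates yield a nearly optimal log-concave noise and a valid calibration for GMM priors.

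\appendices
\section{Privacy Loss of a Noised Gaussian Pair}\label{app:loss}
The representation $R(x)=\int_0^\infty e^{-xu-u^2/2}\dif u$ shows that $R$ is convex and that $xR(x)$ increases on $(0,\infty)$. Put $H=1/R$ and $g(x)=H(x)-x$, so that $(\ln R)'=-g$ and $H'=Hg$. Sampford~\cite{Sampford} proved that $0<H'<1$ and that $H$ is convex on $\Real$. Thus $g$ is positive, decreasing and convex, $g(x)\le1/x$ for $x>0$, and $\kappa$ is the unique fixed point of $g$.

We also use the Brascamp--Lieb inequality~\cite{BL} in the following form: a density proportional to $\phi e^{-V}$, with $V$ convex, has variance at most $1$.

After a translation and a reflection, we may take $\mu_1=0$ and $\mu_2=m$. For $b>0$, define
\[
E_+(b)=\sup_y\ln\frac{f_2(y)}{f_1(y)},\qquad E_-(b)=\sup_y\ln\frac{f_1(y)}{f_2(y)} .
\]
The densities are continuous, so $D(b)=0$ if and only if both quantities are at most $\epsilon$.

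\begin{lemma}\label{le:loss}
Let $b>0$ and $J=\int_{\sigma_1/b}^{\sigma_2/b}g(x)\dif x$.
\begin{enumerate}[(i)]
\item $\ln(f_2/f_1)\to a/b^2\pm m/b$ as $y\to\pm\infty$, and $E_+(b)=m/b+a/b^2$.
\item $W/b-a/b^2\le E_-(b)\le W/b$.
\item $J\le E_-(b)\le m/b+J$.
\item For each $c>0$, the set $\{f_1>cf_2\}$ is an interval. If $\sigma_1>0$, this also holds for $b=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Rescale so that $b=1$.

\emph{Part (i).} Monotone convergence gives $2e^{\pm y}f_i(y)\to e^{\pm\mu_i+\sigma_i^2/2}$ as $y\to\pm\infty$, which proves the limits. The function $\ln f_1$ is $1$-Lipschitz. It is also concave, because convolution preserves log-concavity. So for each $y$ there is $v\in[-1,1]$ with $f_1(y-x)\le f_1(y)e^{vx}$ for all $x$. With $\Delta\sim\Gauss(m,2a)$,
\[
f_2(y)=\E f_1(y-\Delta)\le f_1(y)e^{vm+v^2a}\le f_1(y)e^{m+a}.
\]
This proves (i). If $d=0$, the Lipschitz bound and the limits give $E_-=m=W$, proving (ii) and (iii). For these two parts we now assume $d>0$.

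\emph{Upper bounds in (ii) and (iii).} Fix $y$. For $r\in[0,1]$, put $\sigma=\sigma_1+rd$ and $U(r)=-\ln\E e^{-|rm+\sigma Z-y|}$. Then $U(1)-U(0)=\ln(f_1(y)/f_2(y))$. For $r>0$, let $w=(y-rm)/\sigma$, and let $\pi$ be the density proportional to $\phi(z)e^{-\sigma|z-w|}$. Integrating on each side of $w$ gives
\[
\pi(w)=\frac1{R(\sigma+w)+R(\sigma-w)}=qH(\sigma+w)=(1-q)H(\sigma-w),
\]
where $q=\int_w^\infty\pi$. Multiply the identity $\pi'(z)=-(z+\sigma\sgn(z-w))\pi(z)$ by $\sgn(z-w)$ and integrate. The result is $\int z\sgn(z-w)\pi(z)\dif z=2\pi(w)-\sigma$. Hence
\begin{equation}\label{eq:Uprime}
U'(r)=\int(m+d\cdot z)\sgn(z-w)\pi(z)\dif z=m(2q-1)+d\,(2\pi(w)-\sigma).
\end{equation}
Convexity of $R$ gives $2\pi(w)\le H(\sigma)$, so $U'(r)\le m+d\,g(\sigma)$. Integrating over $r$ proves the upper bound in (iii).

For (ii), choose $w'$ with $Q(w')=q$. Then $\phi(w')=qH(w')=(1-q)H(-w')$. Let $\zeta=\pi(w)-\phi(w')$. If $\zeta>0$, then $0<H'<1$ gives
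\[
\frac\zeta q\le\sigma+w-w',\qquad\frac\zeta{1-q}\le\sigma-w+w'.
\]
Adding these yields $\zeta\le2\sigma q(1-q)\le\sigma/2$. So $2\pi(w)-\sigma\le2\phi(w')$, whatever the sign of $\zeta$. By \eqref{eq:Uprime},
\[
U'(r)\le m(2Q(w')-1)+2d\,\phi(w')=\E[(m+dZ)\sgn(Z-w')]\le W .
\]
Integrating proves the upper bound in (ii).

\emph{Lower bounds in (ii) and (iii).} Each $f_i$ is log-concave and symmetric about $\mu_i$. By \eqref{eq:pdf}, its maximum is $\phi(0)R(\sigma_i)$, a formula that also holds for $\sigma_i=0$. Therefore $\ln(f_1(0)/f_2(0))\ge\ln(R(\sigma_1)/R(\sigma_2))=J$.

Next put $u=m/d$ and $\psi(x)=\ln\E e^{-x|Z+u|}$. At $y=-\sigma_1u$ we have $\mu_i+\sigma_iZ-y=\sigma_i(Z+u)$ for both $i$, so $E_-\ge\psi(\sigma_1)-\psi(\sigma_2)$. Now $\psi'(0)=-W/d$. For $x\ge0$, $\psi''(x)$ is the variance of the $1$-Lipschitz function $|z+u|$ under the density proportional to $\phi(z)e^{-x|z+u|}$. It is therefore at most $1$. Thus $E_-\ge\int_{\sigma_1}^{\sigma_2}(W/d-x)\dif x=W-a$.

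\emph{Part (iv).} Suppose $\sigma_1>0$, and let $p_1,p_2$ be the prior densities. The set $\{p_1>cp_2\}$ is an interval because $\ln(p_1/p_2)$ is concave. This is the case $b=0$. For $b=1$, the smooth function $h=f_1-cf_2$ vanishes at infinity and satisfies $h-h''=p_1-cp_2$.

Suppose $h(y)\le0$ while $h$ takes positive values on both sides of $y$. Choose maximizers $z_1$ of $h$ on $(-\infty,y]$ and $z_3$ on $[y,\infty)$, and a minimizer $z_2$ on $[z_1,z_3]$. All three are interior extrema. So $h-h''$ is positive at $z_1$ and $z_3$ and nonpositive at $z_2$, a contradiction.

Thus $f_1/f_2$ is quasi-concave. Pointwise limits preserve quasi-concavity, which covers $\sigma_1=0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:pure}}\label{app:pure}
By Lemma~\ref{le:loss}(i), $E_+(b)\le\epsilon$ if and only if $b\ge t$. By (ii), $E_-(b)\le\epsilon$ if $b\ge W/\epsilon$. Hence $t\le b^*(0)\le\bar b$. Since $g(x)\le x$ for $x\ge\kappa$, part (iii) gives
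\begin{equation}\label{eq:wide}
\sigma_1\ge\kappa b\quad\Longrightarrow\quad E_-(b)\le m/b+a/b^2=E_+(b).
\end{equation}
This proves the privacy guarantee and (a).

For (b), let $b=b^*(0)$. It suffices to show that $\epsilon b\ge W/C$. This is clear for $d=0$, so let $d>0$ and $u=m/d$. The even function $u\mapsto\E|u+Z|$ has second derivative $2\phi(u)\le\sqrt{2/\pi}$. Therefore
\begin{equation}\label{eq:Wbound}
\E|u+Z|\le\sqrt{2/\pi}\,(1+u^2/2).
\end{equation}

Suppose $u\ge1/2$. Then $W/m=\E|1+Z/u|\le\E|1+2Z|\le\frac94\sqrt{2/\pi}<\frac95$. Adding (i) to the lower bound in (ii) gives $2\epsilon b\ge m+W$. So $\epsilon b\ge7W/9\ge W/C$.

Suppose $u<1/2$, and put $x=\bar\sigma/b$. Part (i) gives $\epsilon b/d\ge u+x$. Part (iii) and the convexity of $g$ give
\[
\epsilon b/d\ge g(x)\ge\kappa-\nu(x-\kappa),\qquad \nu=-g'(\kappa)=1-2\kappa^2>\tfrac15 .
\]
Average the two bounds with weights $\nu/(1+\nu)$ and $1/(1+\nu)$ to obtain
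\[
\epsilon b/d\ge\kappa+\frac{\nu u}{1+\nu}\ge\kappa+\frac u6\ge\kappa\Big(1+\frac{u^2}2\Big).
\]
By \eqref{eq:Wbound}, $\epsilon b\ge W/C$.

For sharpness, take $m=0$, $\sigma_1=\kappa$ and $\sigma_2^2=\kappa^2+2\epsilon$. Then $b^*(0)=t=1$ by (a), while $W/\epsilon=\sqrt{2/\pi}/\bar\sigma\to C$ as $\epsilon\to0$.

For (c), the lower bound in (ii) gives $W-a/t\le\epsilon b^*(0)\le\epsilon\bar b=\max\{W,\epsilon t\}$. As $\epsilon\to0$, we have $t\to\infty$ and $\epsilon t\to m\le W$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:approx}}\label{app:approx}
The supremum of $\int_B(f_i-e^\epsilon f_j)$ is attained on the set where the integrand is positive. Part (a) thus follows from Lemma~\ref{le:loss}(iv).

For (b), both sides of \eqref{eq:asym} vanish if $\delta\ge\delta_0$. For $\theta\in[0,1)$, define
\[
M=\frac1{1-\theta},\qquad\xi=\frac{2\theta}{1-\theta},\qquad\Gamma(\theta)=\xi-\ln M .
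\]
If $N\sim\Lap(\sqrt\theta)$, then $\E e^N=M$ and $\E Ne^N=M\xi$. We have $\Gamma(0)=0$ and $\Gamma'=M(1+\xi)$. So $\Gamma$ is a convex increasing bijection onto $[0,\infty)$, and $\Gamma(\theta)\ge\theta$. The equation $\Gamma(\theta)=\ln(1/x)$ reads $-2Me^{-2M}=-2x/e^2$. Hence $\Psi(x)^2=\Gamma^{-1}(\ln(1/x))$ for $0<x<1$.

Take any sequence of pairs and values $\delta\to0$ with $0<\delta<\delta_0$. We suppress the sequence index and rescale each pair so that $b^*(0)=1$. Then $t\le1$, so $m+a\le\epsilon$. Uniformity follows if every such sequence has a subsequence along which
\begin{equation}\label{eq:goal}
b^*(\delta)^2\big/\,\Gamma^{-1}(\ln(\delta_0/\delta))\to1 .
\end{equation}

\subsection{Bounded Variances}
Suppose a subsequence of $(m,\sigma_1,\sigma_2)$ converges. Apply Lemma~\ref{le:loss}(i) and (ii) to each prior and its limit. For fixed $b>0$, they show that the noised log-densities converge uniformly. Hence $E_\pm(b)$ and $D(b)$ converge to their values for the limiting pair.

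We claim that the limiting pair has $D(b)>0$ for every $b\in(0,1)$. Otherwise $e^\epsilon f_1-f_2$ and $e^\epsilon f_2-f_1$ are nonnegative at scale $b$, and both have positive integral. By \eqref{eq:decomp}, they are strictly positive everywhere at a scale $b'\in(b,1)$. At that scale, the limits of $|\ln(f_2/f_1)|$ at infinity are at most $m/b'+a/b'^2\le(b/b')\epsilon$. So $E_\pm(b')<\epsilon$ for the limiting pair, and eventually along the subsequence. This contradicts $b^*(0)=1$.

The claim implies that $b^*(\delta)\to1$ and that $\delta_0$ stays bounded away from zero. Both terms of the ratio in \eqref{eq:goal} therefore tend to $1$.

\subsection{Diverging Variances}
It remains to treat $\sigma^2:=(\sigma_1^2+\sigma_2^2)/2\to\infty$. Then $\sigma_1\to\infty$, so Theorem~\ref{th:pure}(a) eventually gives $t=1$, that is, $m+a=\epsilon$. Pass to a subsequence on which $m$ and $a$ converge. We show that, for each fixed $\theta_1\in(0,1)$,
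\begin{equation}\label{eq:key}
\ln\frac{\delta_0}{D(\sqrt\theta)}=(1+o(1))\Gamma(\theta)\quad\text{uniformly in }0<\theta\le\theta_1 .
\end{equation}
All estimates below are uniform in $\theta\in[0,\theta_1]$.

\emph{Step 1: four half-line integrals.} For $(\alpha,\beta)=(\pm m,\pm a)$, let $p$ and $q$ be the densities of $\Gauss(\alpha/2,\sigma^2+\beta)$ and $\Gauss(-\alpha/2,\sigma^2-\beta)$. With independent $N,N'\sim\Lap(\sqrt\theta)$, define
\[
h_0=p-e^\epsilon q,\qquad h_\theta(y)=\E h_0(y-N),\qquad F(\theta)=\int_0^\infty[h_\theta(y)]_+\dif y .
\]
Splitting the line at the midpoint of the two means gives
\begin{equation}\label{eq:four}
D(\sqrt\theta)=\max\{F_{m,a}+F_{-m,a},\ F_{m,-a}+F_{-m,-a}\}(\theta).
\end{equation}
Fourier transformation shows that $\partial_\theta h_\theta(y)=\E h_0''(y-N-N')$. By Fubini's theorem, $F$ is absolutely continuous and $F'=\int_{\{y>0:\,h_\theta>0\}}\partial_\theta h_\theta$. Statements about $F'$ are meant almost everywhere.

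Let $(\alpha_*,\beta_*)$ be the limit of $(\alpha,\beta)$, so that $|\alpha_*|+|\beta_*|=\epsilon$. Call a choice of signs \emph{critical} if $\alpha_*,\beta_*\ge0$. The choice $(m,a)$ is always critical. Fix $\lambda>1$ so close to $1$ that $\lambda^2\theta_1<1$ and that, for every noncritical choice, $\max_{0\le v\le\lambda}(\alpha_*v+\beta_*v^2)<\epsilon$.

\emph{Step 2: negligible contributions.} Put $\omega=e^{-\lambda^2\sigma^2/2}$. Gaussian integration gives $\int e^{\lambda y}(|h_0|+|h_0''|)\dif y=O(e^{\lambda^2\sigma^2/2})$. Since $\E e^{\lambda N}$ is bounded,
\begin{equation}\label{eq:far}
\int_{\lambda\sigma^2}^\infty(|h_\theta|+|\partial_\theta h_\theta|)\dif y=O(\omega).
\end{equation}
The function $\ell=\ln(p/q)$ satisfies
\[
\ell(0)=o(1),\qquad\ell'(y)=\frac{\alpha\sigma^2+2\beta y}{\sigma^4-\beta^2}.
\]
For $y=v\sigma^2$, dominated convergence gives, uniformly in $v\in[0,\lambda]$,
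\[
\frac{\E p(y-N)}{p(y)}=\E\exp\Big(\frac{(y-\alpha/2)N-N^2/2}{\sigma^2+\beta}\Big)\to\frac1{1-\theta v^2}.
\]
The same limit holds for $q$. Consequently
\begin{equation}\label{eq:macro}
\ln\frac{\E p(v\sigma^2-N)}{\E q(v\sigma^2-N)}\to\alpha_*v+\beta_*v^2\quad\text{uniformly in }v\in[0,\lambda].
\end{equation}
For a noncritical choice, $h_\theta$ is thus eventually negative on $[0,\lambda\sigma^2]$. By \eqref{eq:far}, both $F$ and $F'$ are then $O(\omega)$.

\emph{Step 3: the profile at a critical crossing.} Fix a critical choice. By \eqref{eq:macro}, eventually $h_\theta(0)<0<h_\theta(\lambda\sigma^2)$. By Lemma~\ref{le:loss}(iv), one of the sets $\{h_\theta>0\}$ and $\{h_\theta<0\}$ is an interval. So there is a zero $y_\theta$ with $h_\theta\le0$ on $[0,y_\theta]$ and $h_\theta\ge0$ on $[y_\theta,\lambda\sigma^2]$.

Equation \eqref{eq:macro} also gives $y_0/\sigma^2\to1$. Put $\gamma=\ell'(y_0)$ and $c=\gamma p(y_0)$. Then $\gamma\sigma^2\to\alpha_*+2\beta_*\ge\epsilon$ and $\ell''/\gamma\to0$. Moreover $c=e^{-(1+o(1))\sigma^2/2}$, so $\omega=o(c)$.

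Write $h_0(y_0+u)=p(y_0)(e^{A(u)}-e^{B(u)})$, where
\[
A(u)=\ln\frac{p(y_0+u)}{p(y_0)},\qquad B(u)=\ln\frac{q(y_0+u)}{q(y_0)},\qquad A-B=\gamma u+\frac{\ell''u^2}2 .
\]
Both $A$ and $B$ are concave quadratics that vanish at $0$ and converge coefficientwise to $-u$. Eventually they are at most $\lambda|u|$ for all $u$, and at most $-u/2$ for $u\ge0$. Use $|e^A-e^B|\le|A-B|e^{\max\{A,B\}}$ and $(e^A-e^B)'=(A-B)'e^A+B'(e^A-e^B)$. It follows that, locally uniformly in $u$,
\begin{equation}\label{eq:local}
\frac{h_0(y_0+u)}c\to ue^{-u},\qquad\frac{h_0'(y_0+u)}c\to(1-u)e^{-u},\qquad\frac1c\int_{y_0+u}^\infty h_0\to(1+u)e^{-u}.
\end{equation}
The same estimates bound all three left sides by a constant times $(1+|u|)^3e^{\lambda|u|}$ on $\Real$. Since $\lambda^2\theta_1<1$, the limits may be averaged over shifts by $N$ or by $N+N'$.

The first limit gives $h_\theta(y_0+u)/c\to Me^{-u}(u-\xi)$. Hence $y_\theta-y_0\to\xi$. The other two limits and \eqref{eq:far} now give
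\begin{align*}
\frac{F(\theta)}c&=\frac1c\,\E\int_{y_\theta-N}^\infty h_0+o(1)\to\E\big[(1+\xi-N)e^{N-\xi}\big]=Me^{-\xi},\\
\frac{F'(\theta)}c&=-\frac1c\,\E h_0'(y_\theta-N-N')+o(1)\to-\E\big[(1-\xi+N+N')e^{N+N'-\xi}\big]=-M^2(1+\xi)e^{-\xi}.
\end{align*}
Thus $F'/F=-\Gamma'+o(1)$.

\emph{Step 4: conclusion.} A sum in \eqref{eq:four} with no critical term is $O(\omega)$, so it is eventually the smaller sum. A sum $\Sigma$ with a critical term satisfies $\Sigma'/\Sigma=-\Gamma'+o(1)$. Hence $\Sigma(\theta)=\Sigma(0)\exp(-\Gamma(\theta)+o(1)\theta)$. The maximum of such sums obeys the same estimate. Since $\Gamma(\theta)\ge\theta$, this proves \eqref{eq:key}.

Pass to a subsequence on which $x=\ln(\delta_0/\delta)$ either is bounded or tends to infinity. In the first case, choose $\theta_1$ with $\Gamma(\theta_1)>\sup x$. By \eqref{eq:key} and the continuity of $D$, we obtain $\Gamma(b^*(\delta)^2)=(1+o(1))x$. This gives \eqref{eq:goal}, because $\Gamma^{-1}$ is increasing, concave and zero at $0$. In the second case, \eqref{eq:key} shows that eventually $\theta_1<b^*(\delta)^2\le1$, for every $\theta_1<1$. Since $\Gamma^{-1}(x)\to1$, \eqref{eq:goal} holds again. \hfill\IEEEQED

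\section{Proof of Corollary~\ref{co:compare}}\label{app:compare}
We have $\tau\ge Q^{-1}(0.015)>2.17$. The first assertion follows from \eqref{eq:et} and $W\le m+\sqrt{2/\pi}\,d$.

For the second, rescale so that $t=1$. Then $m+a=\epsilon\le1$ and $x:=\bar\sigma>\tau$. For $r\in[0,1]$, let $p_{(r)}$ be the density of $\Gauss(rm,\varsigma^2)$, where $\varsigma^2=\sigma_1^2+2ar$. Since $\sigma_1^2=x^2-a+d^2/4$, we have $\varsigma^2\ge x^2-1>1$. With $z=(y-rm)/\varsigma$,
\[
\partial_r\ln p_{(r)}(y)=\frac{mz}\varsigma+\frac{a(z^2-1)}{\varsigma^2}.
\]
Using $\epsilon=m+a$, we obtain for either sign
\[
\int[\pm\partial_r\ln p_{(r)}-\epsilon]_+\,p_{(r)}\le\frac m\varsigma\E[Z-\varsigma]_++\frac a{\varsigma^2}\E[Z^2-x^2]_+ .
\]
For the minus sign the second term is not needed, because $(1-z^2)/\varsigma^2\le1$. The two expectations satisfy
\[
\E[Z-\varsigma]_+=g(\varsigma)Q(\varsigma)\le Q(\varsigma)/\varsigma,\qquad\E[Z^2-x^2]_+=2Q(x)(1+xg(x))\le4Q(x).
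\]
Because $xR(x)$ is increasing, $Q(\varsigma)\le Q(\sqrt{x^2-1})\le\sqrt e\,xQ(x)/\sqrt{x^2-1}\le4Q(x)$. The integral above is therefore at most $4\epsilon Q(x)/(x^2-1)$.

For a Borel set $B$, integrate the $r$-derivative of $e^{\epsilon(1-r)}\int_Bp_{(r)}$ over $[0,1]$. Do the same along the reversed path. This yields
\[
\delta_0\le\frac{4(e^\epsilon-1)}{x^2-1}Q(x)\le2Q(\tau)=\delta,
\]
since $x^2-1>3.7>2(e-1)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:NL}}\label{app:NL}
(a) Absorb the Gaussian component into the priors. This leaves $m$, $a$ and $t$ unchanged, and makes every standard deviation at least $\kappa T$. By \eqref{eq:wide}, $E_-(T)\le E_+(T)\le\epsilon$.

(b) Fix a pair. Reflecting the data and the noise together if necessary, assume $\mu_2-\mu_1=m$. Let $P_1,P_2$ be the two output distributions. Pure privacy makes $e^\epsilon P_1-P_2$ a nonnegative measure of mass $e^\epsilon-1>0$. If $\E e^{N/t}$ were finite, the integral of $e^{y/t}$ against this measure would be
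\[
e^{\mu_1/t+\sigma_1^2/(2t^2)}\big(e^\epsilon-e^{m/t+a/t^2}\big)\E e^{N/t}=0,
\]
which is impossible. So $\E e^{|N|/t}=\infty$ for every pair, and (b) follows.

(c) Write the density of $|N|$ as $e^{-V}$ on $[0,\infty)$, with $V$ convex and possibly infinite. If a chord of $V$ had slope greater than $1/t$, convexity would make $\E e^{|N|/t}$ finite. Hence $e^{x/t-V(x)}$ is nondecreasing. So $|N|$ has a nondecreasing likelihood ratio with respect to the exponential distribution of mean $t$, which implies $\Pr(|N|>x)\ge e^{-x/t}$. Take the supremum over pairs. \hfill\IEEEQED

\end{document}
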